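# A Square-Root Law for Knowledge Leaders in Networks with Rank-Deficient Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast $k\le n/2$ knowledge leaders can restore the parameters of the other nodes in Wang and Slotine's adaptive network of $n$ nodes. The couplings are bidirectional and exceed a synchronization threshold by a fixed margin. Recovery time is measured on the dynamics linearized about a synchronous trajectory. Suppose that the regressor has constant rank smaller than the number of parameters, uniformly in time, and that the adaptation gains are constant matrices of bounded condition number. Then recovery takes time at least of order $\sqrt{n/k}$, whatever the graph, the coupling strengths and the sizes of the gains. Under persistent excitation, one common gain attains this order on every such network. If instead the regressor has full column rank on regularly recurring intervals, the time can be bounded independently of $n$. For a sinusoidally forced integrator we also treat arbitrary constant gain matrices. If the errors may overshoot by a factor $\rho$, exceeding neither $n/k$ nor the algebraic connectivity, the best recovery time is of order $\sqrt{n/(k\rho)}$, up to a factor $\log 2\rho$.

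## I. INTRODUCTION

Wang and Slotine [1], [2] showed that the nodes of a diffusively coupled network can learn their parameters from the coupling forces alone. The nodes that hold the true values are called *knowledge leaders*. If the couplings are strong enough and the motion is bounded and persistently exciting, one such leader restores the parameters of any number of followers. These results are asymptotic and do not say how long recovery takes.

Convergence in related knowledge-based networks is proved in [3]. For leaderless networks with strong coupling and slow adaptation, [4] obtains a rate proportional to the adaptation gain. The effect of network size has been studied for informed agents that exchange their estimates directly [5], and for leaders that prescribe the state [6]. For a single gradient estimator, a large gain is known to slow convergence [7], and the worst rate over persistently exciting signals is determined, in fixed dimension, in [8]. We know of no earlier bound on the recovery time of the network of [1] that holds over all choices of graph, coupling strength and gain size.

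In this paper we find the order of the best possible recovery time for small errors, in bidirectional networks coupled above a threshold. The main case is a regressor of constant rank smaller than the number of parameters, as in the FitzHugh-Nagumo example of [1]. With $k$ leaders, $n\ge 2k$ nodes, persistent excitation and a common scalar gain $p$, the recovery time is of exact order
$$p+\frac{n}{kp}.$$
Followers with a small gain drag the leaders along with their own wrong dynamics. A follower with a large gain keeps its error in the moving kernel of the regressor, where it produces almost no coupling force. The best compromise takes time of order $\sqrt{n/k}$. More links, stronger links, better placed leaders and unequal gains cannot improve this order, as long as each gain matrix has bounded condition number. For a forced integrator we show that ill-conditioned gains do improve it, and we determine the overshoot that this costs under strong coupling.

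Several ideas are borrowed. The motion inside the kernel is Kato's adiabatic transport [9]. The bound on the leaders' influence is modeled on the hybrid argument for quantum search [10], [11], where the same square root appears. The upper bounds follow the classical observability approach to persistent excitation [12], [13], made uniform here in the network and the gain.

Section II describes the model. Section III treats a single follower with a large gain, and Section IV derives the bounds for the whole network. Section V concludes. The longer proofs are in the Appendices.

## II. Networks with Knowledge Leaders

### A. Graph Preliminaries

Consider a connected undirected graph with $n$ nodes and symmetric positive definite link gains $K_{ij}=K_{ji}\in\mathbb R^{m\times m}$. The weighted Laplacian acts by $(L\xi)_i=\sum_{j\in\mathcal N_i}K_{ij}(\xi_i-\xi_j)$. Its least nonzero eigenvalue $\lambda=\lambda_{m+1}(L)$ is the algebraic connectivity. The nodes are divided into a set $S$ of $k$ leaders and a set $F$ of followers. Throughout,
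$$1\le k\le n/2,\qquad N=n/k .$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm.

Given $\xi=(\xi_1,\dots,\xi_n)$, put $y=L\xi$, and let $\xi_\perp$ be $\xi$ with its mean subtracted from each block. Then
$$\sum_{i=1}^n y_i=0,\qquad \lambda|\xi_\perp|^2\le \xi^TL\xi\le |y|^2/\lambda. \tag{1}$$
Let $\xi_S$ and $y_S$ be the means over the leaders, and define
$$e_i=\xi_i-\xi_S,\qquad g_i=y_i-y_S .$$
Since $k|y_S|^2\le\sum_{j\in S}|y_j|^2$, we have
$$|g_i|^2\le2|y|^2\quad(i\in F),\qquad \sum_{i=1}^n|g_i|^2=|y|^2+n|y_S|^2\le 2N|y|^2. \tag{2}$$
The same bounds hold with $(e,\xi_\perp)$ in place of $(g,y)$.

For any $m\times m$ matrix $A$,
$$\Big|\sum_{i\in F}e_i^TAy_i\Big|\le 2\|A\|\,|y|^2/\lambda. \tag{3}$$
Indeed, the sum over all nodes equals $\sum_i\xi_{\perp,i}^TAy_i$. The sum over $S$ is bounded using $\sum_{j\in S}|e_j|^2\le|\xi_\perp|^2$. Each is therefore at most $\|A\||\xi_\perp||y|$ in absolute value.

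### B. The Adaptive Network

Let $a\in\mathbb R^q$ be the true parameter and $\tilde a_i$ the error of node $i$, with $\tilde a_i=0$ for $i\in S$. The network is
$$\begin{aligned}\dot x_i&=f(x_i,a,t)+W(x_i,t)\tilde a_i-\Gamma(Lx)_i,\\ \dot{\tilde a}_i&=-P_iW^T(x_i,t)(Lx)_i\qquad(i\in F).\end{aligned} \tag{4}$$
Here $f$ and the regressor $W$ are smooth, and the gains $P_i$ are constant, symmetric and positive definite. The general network of [1] has $\Gamma=I$. Allowing another constant matrix $\Gamma$ lets us cover its neuron example as well.

Fix a trajectory $x_*(t)$, $t\ge0$, of an uncoupled node with parameter $a$. Write $J(t)$ and $W(t)$ for $\partial f/\partial x$ and $W$ along it. Linearizing (4) about $x_i=x_*$, $\tilde a_i=0$ gives
$$\dot\xi_i=J\xi_i-\Gamma y_i+W\theta_i,\qquad \dot\theta_i=-P_iW^Ty_i\ \ (i\in F),\qquad\theta_i=0\ \ (i\in S). \tag{5}$$
Two assumptions are in force throughout.

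- **(H1)** $J$, $W$, $\dot W$ and $\ddot W$ are continuous and bounded.
- **(H2)** For a fixed $\delta>0$, we have $\lambda\ge\delta$ and $\sum_i y_i^T(J\xi_i-\Gamma y_i)\le-\delta|y|^2$ for all $\xi$ and $t$.

Assumption (H2) is a synchronization condition with a margin. For $\Gamma=I$ and $\lambda\ge1/2$, it follows from (1), with $\delta=1/2$, if $\lambda\ge2\sup\|J\|$. It also follows if
$$\lambda^2\ge2\,\lambda_n(L_0)\,\sup_t\max_{ij}\lambda_{\max}\big((K_{ij}J)_s\big),$$
where $L_0$ is the unweighted Laplacian and the subscript $s$ denotes the symmetric part. This is the condition of [1, Lemma 1] along $x_*$, with a factor 2 to spare.

Twice the Lyapunov function of [1] is
$$E=\xi^TL\xi+\sum_{i\in F}\theta_i^TP_i^{-1}\theta_i,\qquad\text{and (H2) gives}\quad \dot E\le-2\delta|y|^2. \tag{6}$$
Subtracting the leaders' mean equation in (5) gives
$$W\theta_i=\dot e_i-Je_i+\Gamma g_i. \tag{7}$$

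We use three properties of the regressor.

- **(RD)** *Rank deficiency.* $W(t)$ has constant rank smaller than $q$, and its nonzero singular values are bounded away from zero.
- **(PE)** *Persistent excitation.* There are $\mu,\ell_0>0$ such that $\int_t^{t+\ell_0}W^TW\ge\mu I$ for all $t\ge0$.
- **(FR)** *Recurrent full rank.* There are $\mu,\ell,\ell_0>0$ such that every interval of length $\ell$ contains one of length $3\ell_0$ on which $W^TW\ge\mu I$.

Note that $W$ has a kernel whenever a node has more parameters than states.

### C. Recovery Time

Suppose that the states are synchronized at some time $t_0\ge0$, so that $\xi(t_0)=0$, and that the followers' parameters are then perturbed. The *recovery time* $T\in(0,\infty]$ is the least number such that, for every $t_0$ and every perturbation,
$$|\theta(t)|\le\tfrac12|\theta(t_0)|\qquad\text{for all }t\ge t_0+T .$$
The *overshoot* $R\ge1$ is the supremum of $|\theta(t)|/|\theta(t_0)|$ over the same solutions and all $t\ge t_0$. It is finite by (6).

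Solutions of (5) are derivatives of solutions of (4) with respect to the initial error. Hence, if (4) halves all sufficiently small errors from time $t_0+\tau$ on, for every $t_0$, then $\tau\ge T$. Lower bounds on $T$ thus apply to the nonlinear network. Our upper bounds concern (5).

Positive constants $c,C$ may change from line to line. They depend only on $J(\cdot)$, $W(\cdot)$, $\Gamma$, $\delta$ and, where one is assumed, a bound $\chi$ on the condition numbers of the gains. They do not otherwise depend on $n$, $S$, $L$ or the gains. In proving lower bounds we assume $T<\infty$.

## III. A Single Follower with a Large Gain

We first perturb only one follower $i$. Its error will track a vector $\zeta(t)$ that stays in the kernel of $W$ and moves only in directions available to the adaptation law:
$$W\zeta=0,\qquad \dot\zeta=P_iW^T\eta,\qquad \zeta^TP_i^{-1}\zeta=1. \tag{8}$$

**Lemma 1.** *Let $\zeta,\eta$ be $C^1$ functions satisfying (8). Start (5) from $\xi(t_0)=0$, $\theta_i(t_0)=\zeta(t_0)$ and $\theta_j(t_0)=0$ for $j\ne i$. Then $d=\zeta^TP_i^{-1}\theta_i$ satisfies*
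$$(1-d(t))^2\le C\left[\frac{|\eta(t)|^2}{\lambda}+\int_{t_0}^t\Big(|\eta|^2+\frac{|\dot\eta|^2}{\lambda^2}\Big)\right].$$

The proof is in Appendix A.

**Theorem 1.** *Assume (H1), (H2) and (RD). If $P_i$ has condition number at most $\chi$, then $\|P_i\|\le C(1+T)$, whatever the other gains are.*

**Proof:** Put $p=\|P_i\|$ and $G=WP_iW^T$. The matrix $G/p$ has constant rank and a bounded derivative, and its nonzero eigenvalues are at least $c$. The pseudoinverse of a $C^1$ matrix of constant rank is $C^1$, with $\|\frac{d}{dt}G^+\|\le3\|G^+\|^2\|\dot G\|$ [14]. So $G^+$ and its derivative have norm at most $C/p$.

Choose $\zeta(0)\in\ker W(0)$ with $\zeta(0)^TP_i^{-1}\zeta(0)=1$, and solve
$$\dot\zeta=P_iW^T\eta,\qquad \eta=-G^+\dot W\zeta .$$
The projector $\Pi=I-GG^+$ satisfies $\Pi W=0$, so
$$\frac{d}{dt}(W\zeta)=\Pi\dot W\zeta=-\dot\Pi\,(W\zeta).$$
Hence $W\zeta\equiv0$. The derivative $2\zeta^TW^T\eta$ of $\zeta^TP_i^{-1}\zeta$ then vanishes too. Thus (8) holds, and
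$$\sqrt{p/\chi}\le|\zeta|\le\sqrt p,\qquad |\dot\zeta|\le C\sqrt p,\qquad|\eta|+|\dot\eta|\le C/\sqrt p .$$

Choose $t_0$ such that $|\zeta(t)|\ge\frac34|\zeta(t_0)|$ for all $t$, and take the solution of Lemma 1. At time $t_0+T$ we have $|\theta_i|\le\frac12|\zeta(t_0)|$, so $|\theta_i-\zeta|\ge\frac14\sqrt{p/\chi}$. Since $E\le1$,
$$\frac1{16\chi}\le(\theta_i-\zeta)^TP_i^{-1}(\theta_i-\zeta)\le2(1-d)\le C\sqrt{\frac{1+T}{p}}.\qquad\Box$$

## IV. Recovery in Coupled Networks

### A. Basic Results

Now give all followers the same error $z$. If the leaders shared this error, no parameter would move. Any progress is therefore driven by the $k$ leaders, and the next lemma bounds their effect.

**Lemma 2.** *Let $|z|=1$, $\xi(0)=0$ and $\theta_i(0)=z$ for all $i\in F$. For arbitrary gains,*
$$\sum_{i\in F}(\theta_i(t)-z)^TP_i^{-1}(\theta_i(t)-z)\le Ckt .$$

The proof is in Appendix B.

**Theorem 2.** *Assume (H1), (H2) and (RD). Let every $P_i$ have condition number at most $\chi$, and put $p=\max_i\|P_i\|$. Then*
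$$T\ \ge\ c\Big(p+\frac{n}{kp}\Big)\ \ge\ 2c\sqrt{n/k}.$$

**Proof:** The solution of Lemma 2 satisfies
$$|\theta(T)-\theta(0)|^2\ge\tfrac14|\theta(0)|^2=\tfrac14(n-k)\ge n/8 .$$
The lemma gives $n/(8p)\le CkT$, that is, $T\ge cN/p$. Theorem 1 gives $1+T\ge cp$. Multiplying, $T(1+T)\ge cN\ge 2c$. So $T$ is bounded below by a positive constant, and $1+T\le CT$. Hence also $T\ge cp$. $\Box$

The bound is attained on every network, and it fails if (RD) is replaced by (FR).

**Theorem 3.** *Assume (H1) and (H2), and let $P_i=pI$ for all followers. Then $R=1$. Moreover:*

*(a) Under (PE), $T\le C\big(p+n/(kp)\big)$. In particular, $p=\sqrt{n/k}$ gives $T\le C\sqrt{n/k}$.*

*(b) Under (FR), $T\le C\big(1+n/(kp)\big)$. In particular, $p=n/k$ gives $T\le C$.*

The proof is in Appendix C.

*Remarks:*

- Under (RD) and (PE), the graph and the placement of the leaders affect the optimal time only by a constant factor. For $\Gamma=I$, a complete graph with arbitrarily strong links is no faster, in order, than a sparse expander satisfying (H2).

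- Under the same assumptions, a gain that is held fixed as the network grows gives time of order $n/k$. Reaching $\sqrt{n/k}$ requires the largest gain to be of order $\sqrt{n/k}$.

- For gains up to this size, the delay affects most followers. If $p\le\sqrt N$, Lemma 2 shows that at time $\varepsilon\sqrt N$ all but a fraction $C\varepsilon$ of them are still within $1/2$ of the initial error $z$.

- To speed up convergence, [2] adds a proportional term $-Q_iW^T(Lx)_i$ to each estimate, with $Q_i$ symmetric positive definite. Bounded $Q_i$ do not remove the square root. Let $\theta_i$ denote the error of the integrated part of the estimate. Then (6) gains the term $-2\sum_Fy_i^TWQ_iW^Ty_i$, so Lemma 2 is unchanged. The proof of Lemma 1 gains the term $\int\eta^TWQ_iW^Ty_i$. By the Cauchy-Schwarz inequality and the added dissipation, its square is at most $C\|Q_i\|\int|\eta|^2$. Under the hypotheses of Theorem 2 we therefore get
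$$T(1+T)\ge \frac{cN}{1+\max_i\|Q_i\|}.$$

**Example IV.1.** The FitzHugh-Nagumo neurons of [1] are
$$\dot v=v(\alpha-v)(v-1)-u+I_0,\qquad\dot u=\beta v-\gamma u,$$
with positive parameters $a=(\alpha,I_0,\gamma,\beta)$ and
$$W=\begin{bmatrix}v^2-v&1&0&0\\0&0&-u&v\end{bmatrix}.$$
Let $x_*$ be a nonconstant periodic orbit that avoids the origin. Then $W$ has rank $2<4$, so (RD) holds. Along the orbit $v^2-v$ is not constant, and the orbit does not lie in a line. So no nonzero constant vector stays in $\ker W$, and periodicity gives (PE).

In [1] the neurons are coupled through $v$ only and adapt using both states. This corresponds to $K_{ij}=k_{ij}I$ and $\Gamma=\mathrm{diag}(1,0)$. Suppose that the nonzero Laplacian eigenvalues lie in $[\lambda,\Lambda]$, with
$$\lambda\ge1+2\sup|J_{11}|+(\beta-1)^2/\gamma .$$
A mode with eigenvalue $\kappa$ and amplitude $(r_1,r_2)$ contributes to the sum in (H2) the amount
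$$\kappa\big[J_{11}r_1^2+(\beta-1)r_1r_2-\gamma r_2^2\big]-\kappa^2r_1^2\le-\tfrac12\kappa^2r_1^2-\tfrac12\gamma\kappa r_2^2 .$$
So (H2) holds with $\delta=\min\{1/2,\gamma/(2\Lambda)\}$. On bounded-degree expanders with a fixed, sufficiently large link gain, $\delta$ does not depend on $n$. With one leader and gains of bounded condition number, the best recovery time is then of exact order $\sqrt n$. $\Box$

### B. Arbitrary Gain Matrices

We now drop the bound on the condition numbers, for the forced integrator
$$\dot x=a_1\cos t+a_2\sin t. \tag{9}$$
Here $J=0$, $\Gamma=1$ and $W=w^T$, where $w=(\cos t,\sin t)^T$. Both (RD) and (PE) hold, and (H2) holds with $\delta=1$ whenever $\lambda\ge1$. The network is linear, so (5) is exact for errors of any size.

**Theorem 4.** *Consider any network of nodes (9) with $\lambda\ge1$. The following hold with absolute constants.*

*(a) For all constant symmetric positive definite gains,*
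$$T(1+T)\,R\,(1+R/\lambda)^2\ge c\,n/k .$$

*(b) For $1\le\rho\le\min\{n/k,\lambda\}$ there are gains with*
$$R\le\rho,\qquad T\le C\sqrt{\frac n{k\rho}}\,\log2\rho .$$

The proof is in Appendices D and E.

*Remarks:*

- By (a), every design with bounded overshoot obeys the square-root lower bound.

- In the range of (b), part (a) shows that $R\le\rho$ forces $T\ge c\sqrt{n/(k\rho)}$. The trade-off is therefore sharp up to the logarithm. It resembles the peaking phenomenon of high-gain feedback [15].

- If $\lambda\ge N$, the choice $\rho=N$ gives $T\le C\log N$. So the bound on the condition numbers cannot be omitted from Theorem 2.

- The gains in (b) are constant, yet they make the followers take turns. Each follower learns mainly during a slot of length about $1/\rho$, when $w(t)$ is close to the low-gain direction of its matrix. These directions are spread evenly, so only about $n/\rho$ followers load the leaders at once.

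## V. Concluding Remarks

For a rank-deficient, persistently exciting regressor and well-conditioned constant gains, the best small-error recovery time of the network of [1] is of order $\sqrt{n/k}$, on every graph satisfying (H2). For the forced integrator, a faster order is possible, but only with growing overshoot. We have not treated time-varying gains, directed couplings, or regressors whose rank varies without becoming full. It also remains open whether the trade-off of Theorem 4 holds for general regressors.

## VI. Appendices

### A. Proof of Lemma 1

We have $E(t_0)=1$. By (1), (2) and (6),
$$|e_i(t)|^2\le\frac2\lambda,\qquad\int_{t_0}^\infty|g_i|^2\le\frac1\delta,\qquad\int_{t_0}^\infty|e_i|^2\le\frac1{\delta\lambda^2}. \tag{10}$$
By (5) and (8),
$$\dot d=\eta^TW\theta_i-\zeta^TW^Ty_i=\eta^TW\theta_i .$$
Substitute (7) and integrate by parts. Since $d(t_0)=1$ and $e_i(t_0)=0$,
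$$d(t)-1=\eta(t)^Te_i(t)+\int_{t_0}^t\big(\eta^T\Gamma g_i-\eta^TJe_i-\dot\eta^Te_i\big).$$
The claim follows from the Cauchy-Schwarz inequality, (10) and $\lambda\ge\delta$. $\Box$

### B. Proof of Lemma 2

Define
$$E_z=\xi^TL\xi+\sum_{i\in F}(\theta_i-z)^TP_i^{-1}(\theta_i-z),$$
so that $E_z(0)=0$. Using (H2) and $\sum_iy_i=0$,
$$\tfrac12\dot E_z\le-\delta|y|^2+\sum_{i\in F}y_i^TWz=-\delta|y|^2-\sum_{j\in S}y_j^TWz\le\frac{k|Wz|^2}{4\delta}.$$
Integrating gives the claim. $\Box$

### C. Proof of Theorem 3

Write $\|\cdot\|_{\mathcal I}$ for the $L^2$ norm on a time interval $\mathcal I$. A *cutoff* for an interval is a $C^1$ function $\varphi$ with values in $[0,1]$ that equals 1 on the middle third and vanishes outside the interior. We use translates of one fixed cutoff for each length.

**Lemma 3.** *Fix $\ell,\ell_0>0$ and let $B\ge1$. Suppose that every interval $\mathcal I$ of length $\ell$ contains an interval $\mathcal I'$ of length $\ell_0$ such that all solutions satisfy*
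$$\int_{\mathcal I'}E\le CB\|y\|_{\mathcal I}^2 .$$
*Then $E(t)\le2e^{-c(t-t_0)/B}E(t_0)$ for $t\ge t_0$, with $c$ independent of $B$.*

**Proof:** By (6), $\ell_0E(t+\ell)\le CB\,(E(t)-E(t+\ell))$. Thus $E(t+\ell)\le E(t)/(1+c/B)$, where we may take $c\le1$. Iterate, and use that $E$ is nonincreasing. $\Box$

Let $P_i=pI$ and $\xi(t_0)=0$. Then $|\theta(t)|^2\le pE(t)$, with equality at $t_0$. So $R=1$, and the conclusion of Lemma 3 implies $T\le CB$. It remains to check its hypothesis.

*Part (a).* Let $\mathcal I$ have length $3\ell_0$ and cutoff $\varphi$, so that $\int\varphi W^TW\ge\mu I$. Multiply (7) by $\varphi W^T$ and integrate by parts:
$$\Big|\int_{\mathcal I}\varphi W^TW\theta_i\Big|\le C\big(\|e_i\|_{\mathcal I}+\|g_i\|_{\mathcal I}\big).$$
By (5), $\theta_i$ varies on $\mathcal I$ by at most $Cp\|y_i\|_{\mathcal I}$. Hence, for every $t\in\mathcal I$,
$$\mu|\theta_i(t)|\le C\big(\|e_i\|_{\mathcal I}+\|g_i\|_{\mathcal I}+p\|y_i\|_{\mathcal I}\big).$$
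Squaring and summing with (1) and (2) gives $|\theta(t)|^2\le C(N+p^2)\|y\|_{\mathcal I}^2$. Since $\xi^TL\xi\le|y|^2/\delta$, Lemma 3 applies with $B=p+N/p$.

*Part (b).* Let $\mathcal I$ have length $\ell$, and let $\varphi$ be a cutoff for the subinterval given by (FR). By (5) and (7),
$$\frac d{dt}\sum_Fe_i^TW\theta_i=\sum_F\Big[|W\theta_i|^2+(Je_i-\Gamma g_i)^TW\theta_i+e_i^T\dot W\theta_i\Big]-p\sum_Fe_i^TWW^Ty_i .$$
Multiply by $\varphi^2$ and integrate. Use (3) for the last sum, and (1) and (2) for the other terms containing $e_i$ or $g_i$. This gives
$$\mu\|\varphi\theta\|_{\mathcal I}^2\le C\sqrt N\,\|y\|_{\mathcal I}\|\varphi\theta\|_{\mathcal I}+Cp\|y\|_{\mathcal I}^2 .$$
So $\|\varphi\theta\|_{\mathcal I}^2\le C(N+p)\|y\|_{\mathcal I}^2$, and Lemma 3 applies with $B=1+N/p$. $\Box$

### D. Proof of Theorem 4(a)

Fix a follower $i$. Write the eigenvalues of $P_i$ as $p$ and $p\rho^2$, with $\rho\ge1$. Choose $t_i\ge\pi/2$ such that $w(t_i)$ is an eigenvector for $p$, and put $s=t-t_i$. In the orthonormal basis $w(t_i),\dot w(t_i)$, we have $w=(\cos s,\sin s)^T$ and $P_i=p\,\mathrm{diag}(1,\rho^2)$. Define
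$$h=\sqrt{\cos^2s+\rho^2\sin^2s},\qquad\zeta=\frac{\sqrt p\,\rho}{h}\,\dot w,\qquad\eta=-\frac{\rho}{\sqrt p\,h^3}. \tag{11}$$
Direct differentiation verifies (8). Also,
$$h\ge\max\{1,\rho|\sin s|\},\qquad|\dot h|\le\rho,\qquad|\dot\eta|\le\frac{3\rho}{h}|\eta|,\qquad\int_0^\pi\frac{ds}{h^2}=\frac\pi\rho. \tag{12}$$

We first show that the smaller eigenvalue satisfies
$$p\le C(1+T)R(1+R/\lambda)^2. \tag{13}$$
Start the solution of Lemma 1 at $s=-\pi/2$, where $|\zeta|=\sqrt p$. If $\theta_i=(\vartheta_1,\vartheta_2)^T$ in the basis above, then
$$\sqrt p\,d=-\frac{\rho\sin s}{h}\,\vartheta_1+\frac{\cos s}{\rho h}\,\vartheta_2. \tag{14}$$

*Case 1: $\rho\le16R$.* Let the elapsed time be a multiple of $\pi$ in $[T,T+\pi]$. Then $\cos s=0$ and $|\theta_i|\le\sqrt p/2$, so $|d|\le1/2$. Apply Lemma 1, using $\eta^2\le\rho^2/(ph^2)$ and (12):
$$\frac14\le\frac Cp\Big[\frac{\rho^2}\lambda+(1+T)\rho\Big(1+\frac{\rho^2}{\lambda^2}\Big)\Big].$$
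This gives (13).

*Case 2: $\rho>16R$.* Put $\sigma=1/(16R)$. On $-\pi/2\le s\le-\sigma$ we have $h\ge2\rho|s|/\pi$. Since $1/\rho<\sigma$, it follows that
$$|\eta|\le\frac{C\sigma^2}{\sqrt p\,|s|^3},\qquad|\dot\eta|\le \frac{C|\eta|}\sigma .$$
Lemma 1 gives $(1-d)^2\le CR(1+R/\lambda)^2/p$ on this interval. If $d<3/4$ somewhere on it, (13) follows.

Otherwise $d\ge3/4$ throughout. The overshoot bound gives $|\vartheta_2|\le R\sqrt p$, so the last term in (14) is at most $\sqrt p/16$ in absolute value. The coefficient of $\vartheta_1$ lies in $(0,1]$, so $\vartheta_1\ge\frac{11}{16}\sqrt p$. For $-2\sigma\le s\le-\sigma$ we obtain
$$w^T\theta_i\ge\Big(\tfrac{11}{16}\cos\tfrac18-2\sigma R\Big)\sqrt p\ge\tfrac12\sqrt p .$$
By (7), $w^T\theta_i=\dot e_i+g_i$. Integrating over this interval and using (10),
$$\tfrac12\sigma\sqrt p\le2\sqrt{2/\lambda}+\sqrt\sigma .$$
So $p\le C(R^2/\lambda+R)$, and (13) holds again.

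Now take the solutions of Lemma 2. By linearity, $\theta_i(T)=\Theta_iz$ for some $2\times2$ matrices $\Theta_i$. Summing the recovery inequality over two orthonormal choices of $z$ gives
$$\sum_{i\in F}\operatorname{tr}(\Theta_i^T\Theta_i)\le(n-k)/2 .$$
Hence at least a third of the followers have $\|\Theta_i\|^2\le3/4$. For such a follower, let $z_i$ be a unit eigenvector for the smaller eigenvalue $p_i$ of $P_i$. Then
$$\operatorname{tr}\big[(\Theta_i-I)^TP_i^{-1}(\Theta_i-I)\big]\ge\frac{|(\Theta_i-I)^Tz_i|^2}{p_i}\ge\frac{(1-\sqrt3/2)^2}{p_i}.$$
By Lemma 2 these traces sum to at most $CkT$. Therefore $T\max_ip_i\ge cN$, and (13) completes the proof. $\Box$

### E. Proof of Theorem 4(b)

Number the followers $1,\dots,n-k$. Put $t_i=\pi i/(n-k)$ and choose
$$P_i=p\big[w(t_i)w(t_i)^T+\rho^2\dot w(t_i)\dot w(t_i)^T\big],\qquad p=\sqrt{N\rho}.$$
We check the hypothesis of Lemma 3 on an arbitrary interval $\mathcal I$ of length 6, with
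$$B=\sqrt{N/\rho}=N/p=p/\rho\ge1 .$$

Define $h_i,\zeta_i,\eta_i$ by (11), with $s=t-t_i$, and put $\omega_i=\rho/h_i^2$. The vectors $P_i^{-1/2}\zeta_i$ and $P_i^{1/2}w/(\sqrt p\,h_i)$ are orthonormal. By (8), the derivative of the first is $-\omega_i$ times the second. The coordinates of $P_i^{-1/2}\theta_i$ in this frame are
$$d_i=\zeta_i^TP_i^{-1}\theta_i,\qquad b_i=\frac{w^T\theta_i}{\sqrt p\,h_i}.$$
Thus $\theta_i^TP_i^{-1}\theta_i=d_i^2+b_i^2$, and (5) and (7) become
$$\dot d_i=-\omega_ib_i,\qquad\dot b_i=\omega_id_i-\sqrt p\,h_iy_i,\qquad\sqrt p\,h_ib_i=\dot e_i+g_i. \tag{15}$$

*The effect of spreading the slots.* The function $h^{-2}$ has period $\pi$, mean $1/\rho$, and total variation at most 2 per period. Comparing a Riemann sum with its integral, and using $\rho\le n$, we get
$$\sum_{i\in F}h_i^{-2}\le\frac{n-k}\rho+2\le\frac{3n}\rho$$
at every time. Since $h_i\ge1$ and $\rho\le N$,
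$$\sum_{i\in F}\frac{g_i^2}{h_i^2}\le2|y|^2+\frac{6n}\rho\,y_S^2\le\frac{8N}\rho|y|^2 .$$
The same bound holds for $(e,\xi_\perp)$, and $\rho|\xi_\perp|\le|y|$ because $\rho\le\lambda$. Therefore
$$Z_i^2=\int_{\mathcal I}\frac{g_i^2+\rho^2e_i^2}{p\,h_i^2}\qquad\text{satisfies}\qquad\sum_{i\in F}\rho Z_i^2\le16B\|y\|_{\mathcal I}^2. \tag{16}$$

*The coordinates $d_i$.* Put $D_i=d_i-\eta_ie_i$. By (15), $\dot D_i=\eta_ig_i-\dot\eta_ie_i$. By (12), $\|\omega_i\|_{\mathcal I}^2\le2\pi\rho$, and so
$$\int_{\mathcal I}|\dot D_i|\le\int_{\mathcal I}\omega_i\frac{|g_i|+3\rho|e_i|}{\sqrt p\,h_i}\le C\sqrt\rho\,Z_i,\qquad\|\eta_ie_i\|_{\mathcal I}\le Z_i. \tag{17}$$

Since $6>\pi+2$, the interval $\mathcal I$ contains a slot $|t-\tau_i|\le1/\rho$ with $\tau_i\equiv t_i\pmod\pi$. On this slot $1\le h_i\le\sqrt2$. Let $\psi=\cos^2(\pi\rho(t-\tau_i)/2)$ there. Both $\psi$ and $\dot\psi$ vanish at the ends of the slot, and, with integrals taken over the slot,
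$$\int\psi\omega_i\ge\tfrac12,\qquad|\dot\psi|\le C\rho,\qquad\Big|\frac d{dt}\frac{\dot\psi}{h_i}\Big|\le C\rho^2 .$$
Using (15) and integrating by parts twice,
$$\int\psi\omega_id_i=\frac1{\sqrt p}\int\Big[e_i\frac d{dt}\frac{\dot\psi}{h_i}-\frac{\dot\psi\,g_i}{h_i}\Big]+\sqrt p\int\psi h_iy_i .$$
The slot has length $2/\rho$. By the Cauchy-Schwarz inequality, the right side is at most
$$C\big(\sqrt\rho\,Z_i+\sqrt B\,\|y_i\|_{\mathcal I}\big) \tag{18}$$
in absolute value. Also $|\int\psi\omega_i\eta_ie_i|\le C\sqrt\rho\,Z_i$ by (17).

A weighted mean of $D_i$ over the slot thus obeys a bound of the form (18). By the variation bound in (17), so does $|D_i|$ on all of $\mathcal I$. With (16) and (17), this yields
$$\sum_{i\in F}\|d_i\|_{\mathcal I}^2\le CB\|y\|_{\mathcal I}^2. \tag{19}$$

*The coordinates $b_i$.* By (15),
$$\frac d{dt}\frac{e_ib_i}{\sqrt p\,h_i}=b_i^2-e_iy_i+\frac{\omega_ie_id_i-g_ib_i-e_ib_i\dot h_i/h_i}{\sqrt p\,h_i}.$$
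Let $\varphi$ be a cutoff for $\mathcal I$. Multiply by $\varphi^2$ and integrate. Since $\omega_i\le\rho$ and $|\dot h_i|/h_i\le\rho$,
$$\|\varphi b_i\|_{\mathcal I}^2\le CZ_i\big(\|\varphi b_i\|_{\mathcal I}+\|d_i\|_{\mathcal I}\big)+\int_{\mathcal I}\varphi^2e_iy_i .$$
Apply Young's inequality and sum over $F$. By (3), (16) and (19),
$$\sum_{i\in F}\|\varphi b_i\|_{\mathcal I}^2\le CB\|y\|_{\mathcal I}^2. \tag{20}$$

*Conclusion.* By (1), (19) and (20), Lemma 3 applies with $\mathcal I'$ the middle third of $\mathcal I$. If $\xi(t_0)=0$, then $E(t_0)\le|\theta(t_0)|^2/p$, while $|\theta(t)|^2\le p\rho^2E(t)$ at all times. Hence
$$|\theta(t)|^2\le\rho^2\min\big\{1,\,2e^{-c(t-t_0)/B}\big\}\,|\theta(t_0)|^2 .$$
This gives $R\le\rho$ and $T\le CB\log2\rho$. $\Box$
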